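\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\R}{\mathbb{R}}
\begin{document}

\begin{center}
{\huge\bf Reflective Slice Sampling\\[6pt] from a Cold Start}\\[14pt]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.} Sampling methods that move in a consistent direction and reflect off boundaries can be much faster than a random walk, but bounds on their cost have assumed that they start near equilibrium. I describe a form of reflective slice sampling that needs no such assumption. The level of the slice moves as if under gravity, and the speed away from the boundary is drawn afresh at each reflection. Every reflection then supplies a definite amount of vertical momentum, which limits the number of reflections even far from equilibrium. When $U$ is convex and $G$-Lipschitz on $\R^n$, but not necessarily smooth, this method samples from the density proportional to $\exp(-U(x)-|x|^2/2)$ using an expected $\Ot(G+\sqrt n)$ evaluations of $U$ and a subgradient. This is optimal up to logarithmic factors for $\sqrt n\le G\le n$. A standard Gaussian restricted to a convex set containing the unit ball can be sampled with $\Ot(n)$ calls to a separation oracle, which is also optimal. With the help of a Gaussian `crumb' drawn without reference to any current point, any log-concave density given in centred, near-isotropic position can be sampled with $\Ot(n^{7/6})$ evaluations of its logarithm and a subgradient. None of these results requires a warm start, and all depend only logarithmically on the accuracy.

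\section{Introduction}

Neal (2000) proposed sampling from a density by moving about in the region under its plot. He suggested suppressing random walks by having the state travel in straight lines and reflect from the boundary of the current slice. The hope was that a distance needing $k^2$ random steps could be covered at a cost of about $k$, with nothing required of the user except a way of computing the density and its gradient.

For log-concave distributions, this hope has recently been justified for a chain that is already close to equilibrium. The difficulty in getting to that point is that the cost of a reflective method is the number of reflections. In equilibrium, their rate is an integral over the boundary, which is easily bounded. From a starting distribution whose density is at most $M$ times the target density, the obvious bound is $M$ times larger, and for the starting distributions actually available, $M$ is exponential in the dimension. Conservation laws are of little help, since a trajectory that grazes the boundary can be reflected any number of times while exchanging almost no momentum with it. The usual remedy is to anneal through a sequence of distributions, which multiplies the cost by about $\sqrt n$.

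In this paper, I show how reflection can be modified so that its cost is controlled from the beginning. To state the results, I will say that a procedure \emph{samples} a distribution if its output is within $\varepsilon$ of that distribution in total variation, for a given $\varepsilon\in(0,1/2)$. An \emph{evaluation} of a convex function returns its value and a subgradient at a chosen point. Costs are expected numbers of evaluations, with arithmetic on real numbers taken to be exact. The notation $\Ot$ hides a fixed power of the logarithm of $n$, $1/\varepsilon$, and the other parameters in the bound. These parameters are known to the procedure.

\begin{theorem}\label{thm-gauss}
Let $U$ be convex and $G$-Lipschitz on $\R^n$. The density proportional to $\exp(-U(x)-|x|^2/2)$ can be sampled with $\Ot(G+\sqrt n)$ evaluations of $U$.
\end{theorem}

The Gaussian factor can be dispensed with if the spread of the distribution is known.

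\begin{theorem}\label{thm-cov}
Let $U$ be convex and $G$-Lipschitz on $\R^n$. Suppose that $e^{-U}$ is proportional to a probability density whose covariance matrix is at most $I$, and whose mean is within distance $d$ of the origin. This density can be sampled with $\Ot(G\,(n^{1/6}+\sqrt d))$ evaluations of $U$.
\end{theorem}

Neither the Lipschitz condition nor the absence of constraints is essential. A \emph{separation oracle} for a closed convex set either confirms that a point is in the set, or returns a hyperplane that separates the point from it. For a lower semicontinuous convex function $V$ that may be infinite, an evaluation at a point with no subgradient returns $V(x)$ together with a hyperplane through $x$ that has the domain of $V$ on one side.

\begin{theorem}\label{thm-general}
(a) A standard Gaussian restricted to a closed convex set that contains the ball of radius $r$ about the origin can be sampled with $\Ot(n/r+\sqrt n)$ calls to a separation oracle.

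(b) Any log-concave density, proportional to $e^{-V}$, whose covariance matrix lies between $I/2$ and $2I$, and whose mean has norm at most $1/2$, can be sampled with $\Ot(n^{7/6})$ evaluations of $V$.
\end{theorem}

Two of these bounds are the best possible, apart from logarithmic factors.

\begin{theorem}\label{thm-lower}
Let $\varepsilon=1/10$. In the setting of Theorem~\ref{thm-gauss}, every procedure has worst-case expected cost at least $(k-1)/(4\log_2(2k+1))$, where $k=\min(n,\lfloor G/10\rfloor)\ge1$. In the setting of Theorem~\ref{thm-general}(a) with $r=1$, every procedure has worst-case expected cost $\Omega(n/\log n)$.
\end{theorem}

Section~\ref{sec-idea} describes the update, shows that it is valid, and counts its reflections. Section~\ref{sec-conv} bounds the progress it makes, and Section~\ref{sec-impl} shows how to find reflections by bisection. The first three theorems are proved in Section~\ref{sec-start}, and the last in Section~\ref{sec-lower}. I begin by reviewing earlier work, on which several of the steps are based.

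\section{Earlier methods and bounds}\label{sec-earlier}

Methods that proceed by a random walk pay for the square of the distance to be covered. For a convex body with inner and outer radii $r$ and $R$, hit-and-run mixes in $\Ot(n^2R^2/r^2)$ steps from an interior point (Lov\'asz and Vempala 2006). For the problem of Theorem~\ref{thm-gauss}, Gopi, Lee, and Liu (2022) use $\Ot(G^2)$ function values. For near-isotropic log-concave densities without a warm start, Kook and Vempala (2026) use $\Ot(n^{5/2})$ function values. A subgradient is more informative than a function value, but the bound of Theorem~\ref{thm-general}(b) is smaller than this even if each evaluation is counted $n$ times.

Reflection within a convex body was studied as the `billiard walk' by Gryazina and Polyak (2014). Eberle and L\"orler (2024) proved that reflected motion with random changes of velocity has the square root of the relaxation time of reflected Brownian motion. The work closest to this paper is that of Liu, Peng, Stepin, and Tang (2026), who simulate such motion in a convex body or in the epigraph of a convex function. For a body containing the unit ball, with covariance at most $\kappa I$, they use $\Ot(n^2\sqrt\kappa)$ membership tests from a warm start. Their bound on the cost of simulation is proportional to the ratio $M$ mentioned above.

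Two ingredients of the method here have been used before. Drawing a new velocity component along the gradient, rather than just reversing it, is the basis of the forward event-chain method of Michel, Durmus, and S\'en\'ecal (2020). Proving fast decay of entropy by following an optimal transport map along a trajectory is due to Lu (2026), for underdamped Langevin dynamics. Mitra, Srinivasan, Wang, and Wibisono (2026) obtained an inequality of the same kind as Lemma~\ref{lem-conv} below, with a triangular distribution for the duration, for exact Hamiltonian dynamics with a smooth potential. The new points here are that this argument survives randomized reflections, that these reflections can be counted far from equilibrium, and that each can be found with logarithmically many evaluations.

I will write $\KL(\mu|\pi)$ for relative entropy and $W(\mu,\pi)$ for the quadratic Wasserstein distance. The letter $C$ denotes a universal constant, not always the same. The following known results will be needed.
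\begin{enumerate}
\item[1)] The optimal map $S$ between two densities, $\rho$ and $\rho'$, is the gradient of a convex function, and $\rho=(\rho'\circ S)\det DS$ holds $\rho$-almost everywhere. Here $DS$ is the absolutely continuous part of the distributional derivative, whose singular part is positive semidefinite (Villani 2003, Chapters 2 and 4).
\item[2)] If a curve of distributions $\rho_a$ satisfies $|{d\over da}\int g\,d\rho_a|\le m(a)\|\nabla g\|_{L^2(\rho_a)}$ for all smooth $g$ of compact support, then $W(\rho_0,\rho_1)\le\int_0^1m(a)\,da$ (Ambrosio, Gigli, and Savar\'e 2008, Theorem 8.3.1).
\item[3)] If $\pi$ is a standard Gaussian times a log-concave function, $W^2(\mu,\pi)\le2\KL(\mu|\pi)$ (Villani 2003, Chapter 9).
\item[4)] A log-concave distribution with covariance at most $I$ satisfies $\mathrm{Var}\,g\le C_PE|\nabla g|^2$, with $C_P=C\log(n+1)$ (Klartag 2023).
\item[5)] The support of a log-concave distribution with mean $m$ and covariance $\Sigma$ contains $m+\Sigma^{1/2}u$ for all $|u|\le1$ (Liu, \emph{et al} 2026, Lemma 2.1). If its density is proportional to $e^{-V}$, then $EV\le\inf V+n$ (Bobkov and Madiman 2011). In one dimension, its density is at most the reciprocal of its standard deviation (Lov\'asz and Vempala 2007).
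\end{enumerate}

\section{Reflection with a moving slice}\label{sec-idea}

Suppose we wish to sample from the distribution $\pi$ with density proportional to $f(x)=e^{-U(x)}$, where $U$ is convex and $G$-Lipschitz. Until the end of Section~\ref{sec-impl}, I will measure lengths in units of $1/G$, so that $G=1$.

Slice sampling introduces a level $y$, uniform on $(0,f(x))$. Put $s=-\log y$. The point $z=(x,s)$ then has density proportional to $e^{-s}$ in the region $s>U(x)$. This is the equilibrium distribution of a particle that falls under unit gravity and bounces on the graph of $U$. Because the slope of the graph is at most one, every bounce pushes the particle upward. In the long run, these pushes must just balance gravity. If each has about the same strength, there can therefore be only a constant number of bounces per unit time, whatever the distribution of the particle may be.

\subsection{The update}

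It is convenient to soften the boundary very slightly. For a small $\eta>0$, define
\[
h(z)=U(x)-s,\qquad P(z)=h_+(z)/\eta ,
\]
where $h_+=\max(h,0)$. Let $\Pi$ be the distribution on $\R^{n+1}$ with density proportional to $\exp(-s-P(z))$. Under $\Pi$, $x$ has distribution exactly $\pi$, and $h$ is independent of $x$, with density
\begin{equation}\label{eq-h}
(1-\eta)\exp(h-h_+/\eta).
\end{equation}
Thus $h$ is positive with probability $\eta$, in which case it is exponential with mean $\eta/(1-\eta)$. Note that $h$ is a convex function, and that $\nabla h=(\nabla U,-1)$ has length between $1$ and $\sqrt2$.

The update is given in Figure~\ref{fig-update}. I will write $\gamma$ for the standard Gaussian distribution on $\R^{n+1}$, and $v_s$ for the last component of the velocity, $v$. The Rayleigh distribution has density $Re^{-R^2/2}$ for $R>0$, and its mean, $\bar R$, is about $1.253$.

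\begin{figure}[t]
\begin{tabular}{ll}
Input: & $x$, the current point; $T$, the longest duration; $\eta$, the softness\\
Output: & the new point
\end{tabular}
\begin{enumerate}
\item[\emph{a)}] Draw $h$ from the density (\ref{eq-h}), and set $s\leftarrow U(x)-h$. Draw $v$ from $\gamma$. Draw a duration from the density $2(T-t)/T^2$ on $(0,T)$.
\item[\emph{b)}] For this duration, move with $dz/dt=v$ and $dv/dt=(0,\ldots,0,-1)$. Reflections occur at rate $\lambda=(v\cdot\nabla P(z))_+$. At a reflection, let $\nu=\nabla h/|\nabla h|$, draw $\xi$ from $\gamma$ and $R$ from the Rayleigh distribution, and set
\[
v\ \leftarrow\ \sqrt{1-\eta^2}\;v_\perp+\eta\,\xi_\perp-R\,\nu ,
\]
where $\perp$ denotes the component orthogonal to $\nu$.
\item[\emph{c)}] Return the $x$ part of the final position.
\end{enumerate}
\caption{The reflective update. The small change to $v_\perp$ serves only to make the update insensitive to errors in computing $\nu$.}\label{fig-update}
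\end{figure}

\subsection{Correctness of the update}

The rate of reflection is at most $\sqrt2\,|v|/\eta$. The speed increases by at most $R+|\xi|$ at a reflection, and at no more than unit rate in between. The rate therefore grows at most linearly with time and with the number of reflections, so only finitely many occur in a finite time. Flights between reflections preserve Lebesgue measure, and each new velocity has a density. A trajectory started from a distribution with a density therefore almost surely spends no time in the null set where $U$ or $P$ is not differentiable.

To see that step (b) leaves $\Pi\times\gamma$ invariant, compare a trajectory with its reversal, in which velocities are negated. Along a flight, $s+|v|^2/2$ is constant. The probability of completing the flight is $\exp(-\int(dP/dt)_+\,dt)$, and for the reversed flight it is $\exp(-\int(dP/dt)_-\,dt)$. The ratio of these is the ratio of the values of $e^{-P}$ at the two ends. Hence the density of $\Pi\times\gamma$ at the start, times the probability of completion, is the same in both directions.

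At a reflection, the rate times the Gaussian density of $v\cdot\nu$ is proportional to the Rayleigh density of $v\cdot\nu$. This is also the density of the new component, $R$. The change to $v_\perp$ is reversible with respect to the Gaussian distribution. The product of the rate, the density of $v$, and the density of the new velocity, $v'$, is thus unchanged on replacing $(v,v')$ by $(-v',-v)$. Multiplying these factors along a trajectory shows that, starting from $\Pi\times\gamma$, it has the same distribution as its reversal. So $\Pi\times\gamma$ is invariant, and the whole update leaves $\pi$ invariant.

Now suppose that the current point has a distribution $\mu\le e^\ell\pi$. We will be able to afford a large value of $\ell$. In the rest of this section and the next, assume that
\begin{equation}\label{eq-B}
T\ge1,\qquad \eta\le B^{-2},\qquad\mbox{where } B=n+\ell+T .
\end{equation}
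After step (a), the distribution of $(z,v)$ is at most $e^\ell\,\Pi\times\gamma$, and its relative entropy with respect to $\Pi\times\gamma$ is $K=\KL(\mu|\pi)\le\ell$. By invariance, both bounds persist throughout step (b). In particular, the new point again has a distribution that is at most $e^\ell\pi$. From the tails of $|v|$ and $P$ under $\Pi\times\gamma$, we have at all times that
\begin{equation}\label{eq-mom}
E|v|^4\le CB^2,\qquad EP(z)\le CB,\qquad Ev_s\le\sqrt{2\ell}.
\end{equation}
The last bound holds because a distribution with mean $m$ has relative entropy at least $m^2/2$ with respect to a standard Gaussian.

\subsection{The number of reflections}

The mean change in velocity at a reflection is
\begin{equation}\label{eq-jump}
J=-(v\cdot\nu+\bar R)\,\nu-(1-\sqrt{1-\eta^2})\,v_\perp .
\end{equation}
Reflections occur only when $v\cdot\nu>0$, and the last component of $\nu$ is at most $-1/\sqrt2$. So at a reflection, $J_s\ge0.88-\eta^2|v|$.

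\begin{lemma}\label{lem-count}
If $\mu\le e^\ell\pi$ and (\ref{eq-B}) holds, the expected number of reflections in an update is at most $C(T+\sqrt\ell)$.
\end{lemma}

\noindent\emph{Proof.} Let $N$ be the number of reflections up to time $T$. Since $v_s$ initially has mean zero,
\[
Ev_s(T)\;=\;-T+\int_0^TE[\lambda J_s]\,dt\;\ge\;-T+0.88\,EN-\sqrt2\,\eta\int_0^TE|v|^2\,dt .
\]
By (\ref{eq-B}) and (\ref{eq-mom}), the last term is at most $CT$ in magnitude, and the left side is at most $\sqrt{2\ell}$. \hfill$\Box$

\medskip
With ordinary reflection, $\bar R$ in (\ref{eq-jump}) would be replaced by $v\cdot\nu$, and the same calculation would bound only the sum of the normal speeds at the reflections, not their number.

\section{Convergence of the method}\label{sec-conv}

One update removes a fixed fraction of the relative entropy, provided its duration is long enough to cover the distance from $\mu$ to $\pi$.

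\begin{lemma}\label{lem-conv}
If $\mu\le e^\ell\pi$ and (\ref{eq-B}) holds, the distribution, $\mu'$, of the new point satisfies
\[
\KL(\mu'|\pi)\ \le\ {2\over3}\,\KL(\mu|\pi)+{2\,W^2(\mu,\pi)\over T^2}+CB^3\eta^{1/5}.
\]
\end{lemma}

The proof follows the squared distance to equilibrium as a function of time. Its second derivative turns out to be negative unless much of the initial relative entropy has left the position variables. Since a squared distance cannot become negative, this entropy must leave. Reflections do no harm, because convexity makes them push toward the target.

\subsection{The second derivative of the distance}

Let $\rho_t$ and $\mu_t$ be the distributions of $z$ and $x$ at time $t$ of step (b), and put $k(t)=\KL(\mu_t|\pi)$. I will compare $\rho_t$ with a distribution $\Pi_1$, defined like $\Pi$, but with $\eta$ replaced by the larger value $\eta_1=\eta^{4/5}$. The marginal for $x$ under $\Pi_1$ is still $\pi$.

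To avoid questions of smoothness, let $\tilde z=z+\beta Z$, where $Z$ is an independent draw from $\gamma$ that does not change with time, and $\beta\in(0,1)$ will later go to zero. Let $\tilde\rho$ be the density of $\tilde z$ at time $t$, and define
\[
w(t)={\textstyle{1\over2}}W^2(\tilde\rho,\Pi_1).
\]
This function is continuous, by (\ref{eq-mom}). Let $\bar v$ and $\Theta$ be the conditional mean and covariance of $v$ given $\tilde z$. Let $a=(0,\ldots,0,-1)+\lambda J$ be the mean acceleration, and $\bar a$ its conditional mean given $\tilde z$. Differentiating the Gaussian convolutions that define $\tilde\rho$ and $\tilde\rho\bar v$ gives
\begin{equation}\label{eq-euler}
\partial_t\tilde\rho+\mathrm{div}(\tilde\rho\bar v)=0,\qquad
\partial_t\bar v+(\bar v\cdot\nabla)\bar v=\bar a-\mathrm{div}(\tilde\rho\,\Theta)/\tilde\rho .
\end{equation}

These equations hold in the classical sense. Indeed, $v$ has Gaussian tails, $z$ has exponential tails, and $\tilde\rho$ is bounded below by a multiple of a Gaussian density, all uniformly for $t\le T$. So given $\tilde z$, the $j$th moment of $|v|$ is at most a multiple of $(1+|\tilde z|)^j$, and the moments of $|z|$ grow polynomially. It follows that $\bar v$ is smooth in space with linear growth, and that the other terms in the second equation have polynomial growth. They are continuous in time, because the distribution of $(z,v)$ is continuous in total variation. The flow of $\bar v$ thus exists at all times, carries $\tilde\rho$ along, and can be differentiated twice in time under the expectations below.

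Fix $t$, let $S$ be the optimal map from $\tilde\rho$ to $\Pi_1$, and put $b=\tilde z-S(\tilde z)$. At nearby times, we can bound $w$ from above by moving $\tilde z$ along the flow of $\bar v$ while keeping its partner, $S(\tilde z)$, fixed. This bound is exact at time $t$. Writing $w''$ for the upper limit of the symmetric second difference quotient, we get from (\ref{eq-euler}) that
\begin{align}
w''(t)&\le E|\bar v|^2+E[b\cdot a]-\int b\cdot\mathrm{div}(\tilde\rho\,\Theta)\nonumber\\
&\le E\big[\,|\bar v|^2+\tr\,\Theta-\tr(\Theta\,DS)\,\big]+E[b\cdot a].\label{eq-second}
\end{align}
The second line follows by integrating by parts against cutoff functions, and discarding the singular part of the derivative of $S$, which has the favourable sign.

The eigenvalues of $\Theta\,DS$ are positive, so $\tr(\Theta\,DS)\ge n+1+\log\det\Theta+\log\det DS$. Since a Gaussian has the largest entropy for a given covariance,
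\[
|\bar v|^2+\tr\,\Theta-(n+1)-\log\det\Theta\ \le\ 2\,\KL(\mbox{law of $v$ given $\tilde z$}\ |\ \gamma).
\]
The expectation of the right side can only increase if we condition on $z$ instead of $\tilde z$. By the chain rule for relative entropy, it is then at most $2(K-\KL(\rho_t|\Pi))\le2(K-k(t))$.

Next, the equation $\tilde\rho=(\Pi_1\circ S)\det DS$ gives
\[
-E\log\det DS\ =\ -\KL(\tilde\rho|\Pi_1)+E\,b_s+E\big[h_+(\tilde z)-h_+(S(\tilde z))\big]/\eta_1 .
\]
The term $E\,b_s$ cancels the contribution of gravity to $E[b\cdot a]$. Putting these facts into (\ref{eq-second}),
\begin{equation}\label{eq-main}
w''(t)\ \le\ 2K-2k(t)-\KL(\tilde\rho|\Pi_1)+E\,h_+(\tilde z)/\eta_1+E[\lambda\,b\cdot J].
\end{equation}

\subsection{The effect of the boundary}

I now show that the last two terms in (\ref{eq-main}) are small. Below, $o(1)$ denotes a quantity that goes to zero with $\beta$, uniformly for $t\le T$. From (\ref{eq-mom}),
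\[
E\,h_+(\tilde z)/\eta_1\ \le\ (\eta/\eta_1)\,EP(z)+o(1)\ \le\ CB\eta^{1/5}+o(1).
\]

Wherever $\lambda>0$, we have $h(z)>0$. Convexity of $h$ then gives
\[
\nabla h(z)\cdot(z-S(\tilde z))\ \ge\ h(z)-h(S(\tilde z))\ \ge\ -h_+(S(\tilde z)),
\]
so that $-b\cdot\nu\le h_+(S(\tilde z))+\beta|Z|$. The point $S(\tilde z)$ has distribution $\Pi_1$, under which $Eh_+^2\le C\eta_1^3$. By the Cauchy--Schwarz inequality, the first term of (\ref{eq-jump}) therefore contributes to $E[\lambda\,b\cdot J]$ at most
\[
{\sqrt2\over\eta}\,E\big[\,|v|\,(|v|+2)\,h_+(S(\tilde z))\big]+o(1)\ \le\ CB\,{\eta_1^{3/2}\over\eta}+o(1)\ =\ CB\eta^{1/5}+o(1).
\]

For the second term of (\ref{eq-jump}), we need the size of $b$. Write $W_0=W(\mu,\pi)$. Couple $\rho_0$ and $\Pi_1$ by coupling their $x$ parts optimally, and independently making their values of $h$ equal with probability $1-\eta_1$. Since $s=U(x)-h$ and $U$ is 1-Lipschitz, this shows that
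\begin{equation}\label{eq-w0}
W^2(\rho_0,\Pi_1)\ \le\ 3W_0^2+C\eta_1 .
\end{equation}
Up to time $T$, the particle moves a root-mean-square distance of at most $CT\sqrt B$, so $(E|b|^2)^{1/2}\le C(W_0+B^{3/2})$. The second term of (\ref{eq-jump}) thus contributes at most
\[
\sqrt2\,\eta\,E[\,|v|^2|b|\,]\ \le\ C\eta B\,(W_0+B^{3/2})\ \le\ W_0^2/T^2+CB^3\eta ,
\]
where I have used (\ref{eq-B}). Altogether,
\begin{equation}\label{eq-final}
w''(t)\ \le\ 2K-2k(t)-\KL(\tilde\rho|\Pi_1)+W_0^2/T^2+CB^3\eta^{1/5}+o(1).
\end{equation}

\subsection{Completing the proof}

The right side of (\ref{eq-final}), which I will call $g(t)$, is bounded above and upper semicontinuous. It is therefore a decreasing limit of continuous functions. Subtracting a double integral of any of these from $w$ leaves a concave function, by Schwarz's criterion. Also, $\bar v=0$ at time zero, so the comparison with the flow shows that the right derivative of $w$ at zero is not positive. Hence
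\[
0\ \le\ w(T)\ \le\ w(0)+\int_0^T(T-t)\,g(t)\,dt .
\]
Now let $\beta\to0$. The lower limit of $\KL(\tilde\rho|\Pi_1)$ is at least $\KL(\rho_t|\Pi_1)$, which is at least $k(t)$. By Fatou's lemma and (\ref{eq-w0}),
\[
3\int_0^T(T-t)\,k(t)\,dt\ \le\ T^2K+2W_0^2+CT^2B^3\eta^{1/5}.
\]
The distribution $\mu'$ is the mixture of the $\mu_t$ with weights $2(T-t)/T^2$. Multiplying by $2/(3T^2)$ and using the convexity of relative entropy proves Lemma~\ref{lem-conv}. \hfill$\Box$

\section{Finding reflections by bisection}\label{sec-impl}

The update has so far been described as if reflections could be located exactly. Here I show that an adequate approximation is cheap, even if evaluations are inexact. An evaluation has \emph{accuracy} $\tau$ if it returns a number within $\tau$ of $U(x)$, and a vector $g$, of length at most the Lipschitz constant, such that $U(x')\ge U(x)+g\cdot(x'-x)-\tau$ for all $x'$.

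\begin{lemma}\label{lem-impl}
Suppose that $\mu\le e^\ell\pi$ and (\ref{eq-B}) holds. For $\delta\in(0,1)$, put $A=B+1/\eta+1/\delta$. The update can be simulated to within $\delta$ in total variation with an expected $O((T+\sqrt\ell)\log A)$ evaluations of accuracy $A^{-C}$.
\end{lemma}

\noindent\emph{Proof.} We abandon the update if the number of reflections or the speed exceeds a limit. By Lemma~\ref{lem-count} and Markov's inequality, limits that are fixed powers of $A$ make the probability of this at most $\delta/2$. Within these limits, $P$ changes along a flight at a rate of at most $\Lambda$, where $\Lambda$ is a power of $A$. It is enough to carry out each draw with $O(\log A)$ evaluations, and with an error in total variation that is less than any prescribed negative power of $A$. The simulation can then be coupled, draw by draw, with the exact process. In step (a), an error of $\tau$ in $U(x)$ merely shifts the distribution of $s$, causing an error of at most $C\tau$.

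\emph{The time of the next reflection.} Along a flight, $x(t)$ is linear and $s(t)$ is concave, so $h$ and $P$ are convex functions of $t$. Let $t_0$ minimize $h$ over the remaining time. The integrated rate is zero up to $t_0$, and is $H(t)=P(t)-P(t_0)$ afterwards. The reflection occurs when $H$ reaches an independent standard exponential variable. The density of this time, $H'e^{-H}$, is an increasing function times a decreasing one, and has variation at most $C\Lambda$. We may therefore divide the remaining time into cells of length at most $\Delta$, find the cell containing the reflection, and pick a time uniformly from it. The error is at most $C\Lambda\Delta$.

Bisection on the sign of the approximate derivative of $h$, keeping the best value seen, finds in $O(\log(A/\tau))$ evaluations a time $\hat t$ at which $h$ is within $C\tau$ of its minimum. (Any half that is discarded contains no value lower than that at the mid-point by more than $\tau$.) Using $\hat t$ in place of $t_0$, we can compute $H$ at any time to within $C\tau/\eta$, since by convexity $h$ is nearly minimal between $\hat t$ and $t_0$. A binary search then finds the right cell, or finds that no reflection occurs, unless the exponential variable is within $C\tau/\eta$ of the value of $H$ at a cell boundary. This has probability at most $C(1+T/\Delta)\,\tau/\eta$.

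\emph{The direction of the reflection.} For small $\alpha,\zeta>0$, call $x$ \emph{regular} if $U$ is differentiable there, and for each coordinate vector $e_i$,
\[
U(x+\alpha e_i)+U(x-\alpha e_i)-2U(x)\ \le\ \alpha\zeta .
\]
At a regular point, each component of the vector $g$ is within $\zeta+\tau/\alpha$ of the corresponding component of $\nabla U$. On any line parallel to $e_i$, the left side above is non-negative and has integral at most $2\alpha^2$. The inequality therefore fails on a set of length at most $2\alpha/\zeta$.

Given the position at which a flight starts, and everything earlier, its initial velocity has a density $q$ with $\int|\partial_iq|\le C/\eta$ for each $i$. On each line, the maximum of $q$ is at most its variation, so the position after time $t$ is irregular with probability at most $Cn\alpha/(\zeta\eta t)$. We may replace this bound by its square root, which is integrable in $t$. Since the rate of reflection is at most $\Lambda$, the flight ends at an irregular point with probability at most $C\Lambda\,(Tn\alpha/(\zeta\eta))^{1/2}$.

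Finally, using a direction $\nu'$ in place of $\nu$ amounts to rotating the old and new velocities through an angle of order $|\nu-\nu'|$. This changes the distribution of the new velocity by at most $|\nu-\nu'|$ times a power of $A$, since the variation of its density, weighted by $1+|v|$, is bounded by such a power.

Choosing $\Delta$, $\zeta$, $\alpha$, and $\tau$, in that order, as sufficiently small negative powers of $A$ makes all these errors as small as required. Lemma~\ref{lem-count} gives the expected cost. \hfill$\Box$

\medskip
Because of the limits imposed, a simulated update never takes more than a polynomial number of evaluations. When several stages are run in succession, we can thus make the errors of the earlier stages so small that they add nothing significant to the expected cost of the later ones. I will use this without further comment.

Returning to a general Lipschitz constant, we can summarize the results so far as follows.

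\begin{lemma}\label{lem-iter}
Let $U$ be convex and $G$-Lipschitz. Suppose we are given a point whose distribution is at most $e^\ell\pi$, and that for some $\delta\le\varepsilon^2/4$,
\begin{equation}\label{eq-T}
W^2(\mu,\pi)\le\sigma^2(\KL(\mu|\pi)+\delta)\qquad\mbox{for every distribution } \mu\le e^\ell\pi .
\end{equation}
Then $\pi$ can be sampled with $\Ot(1+G\sigma+\sqrt\ell)$ evaluations, whose accuracy need only be polynomially small.
\end{lemma}

\noindent\emph{Proof.} We may take $\delta=\varepsilon^2/4$. After rescaling, use $T=\max(1,4G\sigma)$, and choose $\eta$ so that (\ref{eq-B}) holds and the last term in Lemma~\ref{lem-conv} is at most $\delta/12$. Each update then takes a relative entropy $K$ to at most ${19\over24}K+{5\over24}\delta$, and preserves the bound $e^\ell\pi$. After $O(\log((2+\ell)/\delta))$ updates, the relative entropy is at most $2\delta$, so the distance in total variation is at most $\varepsilon/2$, by Pinsker's inequality. Apply Lemma~\ref{lem-impl} to each update. \hfill$\Box$

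\section{Sampling without a warm start}\label{sec-start}

Lemma~\ref{lem-iter} depends on the quality of the start only through $\sqrt\ell$ and $\sigma$. In this section, I show how these can be kept small using starting points that are easy to generate.

\subsection{Densities with a Gaussian factor}

To prove Theorem~\ref{thm-gauss}, we may assume that $U(0)=0$. The term $|x|^2/2$ is not Lipschitz, so I replace it by the function $q(x)$ that equals $|x|^2/2$ for $|x|\le R$, and $R|x|-R^2/2$ otherwise. Here
\[
R=C_1\big(G+\sqrt n+\sqrt{\log(1/\varepsilon)}\,\big),
\]
with $C_1$ a large constant. Let $\pi$ have density $e^{-U-q}/Z$. The function $U+q$ is convex and $(G+R)$-Lipschitz.

For $|x|>R$, we have $U+q\ge R|x|/4\ge R^2/8+\sqrt n\,|x|$. Since $\int(1+|x|^2)e^{-\sqrt n|x|}\,dx\le e^{Cn}$,
\begin{equation}\label{eq-tail}
\int_{|x|>R}(1+|x|^2)\,e^{-U-q}\,dx\ \le\ \exp(Cn-R^2/8).
\end{equation}
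Together with $|U(x)|\le G|x|$, this gives $|\log Z|\le C(G^2+n)$.

Start from the Gaussian with mean zero and covariance $I/2$. The ratio of its density to that of $\pi$ is at most $Z\exp(G|x|-|x|^2/2)\le Ze^{G^2/2}$, so we can take $\ell=C(G^2+n)$. Fix $\delta=\varepsilon^2/16$. If $C_1$ is large enough, (\ref{eq-tail}) shows that every $\mu\le e^\ell\pi$ satisfies
\[
\int_{|x|>R}(1+|x|^2)\,d\mu\ \le\ \delta/2 .
\]
The distribution we actually want agrees with $\pi$ when both are conditioned on the ball $|x|\le R$, and it puts less mass outside this ball. The two are therefore within $\delta$ in total variation.

It remains to check (\ref{eq-T}). Let $\mu_R$ and $\pi_R$ be $\mu$ and $\pi$ conditioned on the ball. Moving the mass that lies outside the ball shows that $W^2(\mu,\mu_R)$ and $W^2(\pi,\pi_R)$ are at most $2\delta$. Fact~(3) of Section~\ref{sec-earlier} applies to $\pi_R$, and the chain rule gives $\KL(\mu_R|\pi_R)\le2\KL(\mu|\pi)$. So
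\[
W^2(\mu,\pi)\ \le\ 3\,(2\delta+4\KL(\mu|\pi)+2\delta)\ =\ 12\,(\KL(\mu|\pi)+\delta).
\]
Lemma~\ref{lem-iter}, with $\varepsilon/2$ in place of $\varepsilon$, now gives a cost of $\Ot(G+R+\sqrt\ell)=\Ot(G+\sqrt n)$. This proves Theorem~\ref{thm-gauss}.

\subsection{Starting from a forged crumb}

In Neal's (2000) framework for adaptive slice sampling, a `crumb' is a noisy observation of the current point, and the next point is drawn conditionally on it. Let $x$ have distribution $\pi$, and let the crumb be $c=x+\sqrt L\,Z$, with $Z$ a standard Gaussian. Write $\gamma_L$ for the Gaussian density with mean zero and covariance $LI$. The crumb then has density $p=\pi*\gamma_L$, and the conditional distribution of $x$ is
\[
\pi_c(x)\ \propto\ \exp(-U(x)-|x-c|^2/(2L)).
\]
(Alternating these two draws is the proximal sampler of Lee, Shen, and Tian (2021).) After shifting and rescaling, Theorem~\ref{thm-gauss} samples $\pi_c$ at a cost of $\Ot(G\sqrt L+\sqrt n)$, for any $c$. Since this needs no current point, we are free to forge the crumb, by drawing it from $\gamma_L$. When $L$ is large, the forgery is good enough to provide a useful start.

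Assume the hypotheses of Theorem~\ref{thm-cov}, and put $L=\max(n^{1/3},d)$. I first bound $\KL(\gamma_L|p)$, by a form of the argument that Courtade, Fathi, and Pananjady (2019) use to construct Stein kernels. Let $X$ be a draw from $\pi$ with the mean subtracted, and let $c_a=aX+\sqrt{L/2}\,Z$, for $0\le a\le1$. For a test function $g$, write $\bar g=g*\gamma_{L/2}$. Since $X$ has mean zero and $E|X|^2\le n$, fact~(4) gives
\[
\Big|{d\over da}Eg(c_a)\Big|=\big|E[X\cdot\nabla\bar g(aX)]\big|\ \le\ a\,\big(nC_P\,E\|\nabla^2\bar g(aX)\|^2\big)^{1/2},
\]
where $\|\cdot\|$ is the Frobenius norm. Gaussian integration by parts and Bessel's inequality show that $E\|\nabla^2\bar g(aX)\|^2\le(2/L)\,E|\nabla g(c_a)|^2$. Applying fact~(2), and then restoring the mean,
\[
W^2(\gamma_{L/2},\,\pi*\gamma_{L/2})\ \le\ 2d^2+nC_P/L .
\]
Convolving two distributions with $\gamma_{L/2}$ makes their relative entropy at most $1/L$ times their squared distance, by convexity and the formula for shifted Gaussians. Hence
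\[
\kappa\ :=\ \KL(\gamma_L|p)\ \le\ 2d^2/L+nC_P/L^2\ \le\ (2+C_P)L .
\]

This bound on an average can be turned into a bound with high probability. The ratio $p(c)/\gamma_L(c)$ is an average of exponentials of affine functions of $c$, so $\psi=\log(\gamma_L/p)$ is concave. Under $\gamma_L$, we have $E\psi=\kappa$ and $Ee^{-\psi}=1$. It follows that $\Pr(\psi\ge-4)\ge1-e^{-4}$, and, since $E\psi_+\le\kappa+1$, that $\Pr(\psi\ge4\kappa+4)\le1/4$. By Pr\'ekopa's theorem, $\Pr(\psi\ge t)$ is a log-concave function of $t$. So for $\varepsilon'\le1/3$,
\[
\Pr\big(\psi>(4\kappa+8)\log(1/\varepsilon')\big)\ \le\ \varepsilon' .
\]
Now $\pi=\int\pi_c\,p(c)\,dc$. A point drawn from $\pi_c$, with $c$ drawn from $\gamma_L$, is therefore within $\varepsilon'$ in total variation of a distribution that is at most $e^\ell\pi$, where $\ell=\Ot(L)$.

For such distributions, a Poincar\'e inequality implies a transport inequality, as was observed by Cattiaux and Guillin (2006). Here is the short argument, which follows Otto and Villani (2000). Let $\mu=g^2\pi$, with $0\le g\le e^{\ell/2}$. The function $g^2\log g^2-g^2+1$ vanishes with its derivative at $g=1$, and has second derivative at most $4+2\ell$. Consequently,
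\[
\KL(\mu|\pi)\ \le\ (2+\ell)\,E_\pi(g-1)^2\ \le\ 2(2+\ell)\,\mathrm{Var}_\pi g\ \le\ {\textstyle{1\over2}}(2+\ell)\,C_P\,F,
\]
where $F=4E_\pi|\nabla g|^2$ is the relative Fisher information. The Langevin diffusion for $\pi$ preserves the bound $\mu\le e^\ell\pi$. Along it, the relative entropy decreases at rate $F$, while the distribution moves at Wasserstein speed at most $\sqrt F$. Integrating over all time gives
\[
W^2(\mu,\pi)\ \le\ 2(2+\ell)\,C_P\,\KL(\mu|\pi).
\]

Lemma~\ref{lem-iter} thus applies with $\sigma^2=\Ot(L)$, and removes the error of the forgery at a cost of $\Ot(G\sqrt L)$. The Cram\'er--Rao inequality shows that $G^2\ge E|\nabla U|^2\ge n$, so the first stage also costs $\Ot(G\sqrt L)$. This proves Theorem~\ref{thm-cov}.

\subsection{Constraints and unbounded gradients}

Let $\Omega$ be a closed convex set containing the ball of radius $r$ about a known point, $z_0$. Define $\phi(z)$ to be the infimum of the $u>0$ for which $z_0+(z-z_0)/u$ is in $\Omega$. This function is convex and $(1/r)$-Lipschitz. I will replace the constraint $z\in\Omega$ by a penalty proportional to $(\phi-1)_+$.

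A separation oracle gives evaluations of $(\phi-1)_+$ with any accuracy $\tau$. If $z\in\Omega$, we return zero for both value and gradient. Otherwise, bisection finds $u$ with $\phi(z)-\tau\le u<\phi(z)$ and $u\ge1$. The hyperplane that separates $z_0+(z-z_0)/u$ from $\Omega$ can be written using a vector $g$ for which $g\cdot(z'-z_0)\le\phi(z')$ for all $z'$, and $g\cdot(z-z_0)\ge u$. This $g$ has length at most $1/r$, and serves as the approximate subgradient. The number of calls is logarithmic in $|z-z_0|/(r\tau)$. In the procedures above, positions are polynomially bounded except with negligible probability, and we may abandon a run in which they are not.

Suppose a measure gives the set $\{\phi\le1+u\}$ at most $e^{\theta u}$ times the mass that it gives to $\Omega$, for all $u\ge0$. After multiplying it by $\exp(-2\theta(\phi-1)_+)$, its total mass is at most
\begin{equation}\label{eq-pen}
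\int_0^\infty2\theta\,e^{-2\theta u}e^{\theta u}\,du\ =\ 2
\end{equation}
times the mass of $\Omega$. We can then sample from the restriction to $\Omega$ by making $O(\log(1/\varepsilon))$ independent draws from the penalized distribution, and keeping the first that falls in $\Omega$.

For the standard Gaussian, with $z_0=0$, dilation by $1+u$ multiplies the mass of a set by at most $(1+u)^n$, so we can take $\theta=n$. The penalty is $(2n/r)$-Lipschitz, and Theorem~\ref{thm-gauss} gives Theorem~\ref{thm-general}(a).

For part (b), consider the distribution of $z=(x,t)$ with density proportional to $e^{-nt}$ on
\[
\Omega=\{(x,t):V(x)\le V(0)+nt\}.
\]
Its marginal for $x$ is the target, and evaluations of $V$ provide a separation oracle for $\Omega$. Let $t_*=(\inf V-V(0))/n\le0$ be the lower limit of $t$. By fact~(5), $Et\le t_*+(n+1)/n\le t_*+2$, and hence the standard deviation of $t$ is at most $2$. Also by fact~(5), $\Omega$ contains the covariance ellipsoid of $z$. On this ellipsoid, $t\le t_*+4$, and its projection on $x$ contains the ball of radius $1/\sqrt2-1/2>1/5$ about the origin. So $V(x)\le V(0)+n(t_*+4)$ for $|x|\le1/5$. Taking $x=0$ shows that $t_*\ge-4$. We also see that $\Omega$ contains the ball of radius $1/5$ about $z_0=(0,5)$.

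Dilating $\Omega$ about $z_0$ by $1+u$ lowers $t$ by at most $9u$, so it multiplies the integral of $e^{-nt}$ by at most $(1+u)^{n+1}e^{9nu}\le e^{11nu}$. We can therefore use the convex function
\[
U(z)=nt+22n\,(\phi(z)-1)_+ ,
\]
which is $111n$-Lipschitz. Let $\pi$ have density proportional to $e^{-U}$. By (\ref{eq-pen}), $\pi(\Omega)\ge1/2$.

Conditional on $\Omega$, the component of $z$ in any unit direction has mean at most $5$ in magnitude, and standard deviation at most $3$. Under $\pi$, this component thus lies in $[-11,11]$ with probability at least $3/8$. By the last part of fact~(5), its standard deviation under $\pi$ is less than $60$, and Chebyshev's inequality then bounds its mean by a constant. After rescaling by a constant, Theorem~\ref{thm-cov} applies in dimension $n+1$, with $G=O(n)$ and $d=O(1)$. This proves Theorem~\ref{thm-general}(b).

\section{Limits on any method}\label{sec-lower}

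The lower bounds of Theorem~\ref{thm-lower} come from counting. Let $\epsilon_1,\ldots,\epsilon_k$ be unknown signs, and take
\[
U(x)=G\max(0,\epsilon_1x_1,\ldots,\epsilon_kx_k).
\]
An evaluation returns the subgradient of the first term that attains the maximum. Given $x$, it has at most $2k+1$ possible answers.

Call $x$ \emph{good} if $\epsilon_ix_i<0$ for all $i\le k$. Under a standard Gaussian, this has probability $2^{-k}$, and the probability that $U(x)\le Gu$ is at most $2^{-k}e^{ku}$, for $u\ge0$. The Gaussian expectation of $e^{-U}$ is therefore at most $2^{-k}G/(G-k)$. Under the target distribution, a point is then good with probability at least $1-k/G\ge0.9$.

The output of a sampling procedure must consequently be good with probability at least $0.8$. If we stop the procedure after $Q$ evaluations, where $Q$ is four times its worst-case expected cost, this probability is still above $1/2$. Choose the signs uniformly, and fix the procedure's own random choices so that its chance of success does not decrease. It now has at most $(2k+1)^Q$ possible outputs, each good for at most one choice of signs. Hence $(2k+1)^Q2^{-k}\ge1/2$, which is the first claim.

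For the second, use the set $\{x:\epsilon_ix_i\le1\mbox{ for all }i\le n\}$, which contains the unit ball, with an oracle that returns the first violated constraint. Call $x$ good if it is in this set and at least $n/10$ of its coordinates exceed one in magnitude. Under the target, the coordinates do this independently, with probability above $0.18$, so for large $n$ a point is good with probability at least $0.9$. Any given point is good for at most a fraction $2^{-n/10}$ of the choices of signs. The same argument gives $(2n+1)^Q2^{-n/10}\ge1/2$, completing the proof.

\section{Discussion}

Figure~\ref{fig-table} summarizes the costs found here. Reflection gives the improvement from a square to a first power that was hoped for, and does so during the approach to equilibrium as well as afterwards. Another instance is the uniform distribution on a convex body lying between balls of radii $r$ and $R$ about the origin. By Theorem~\ref{thm-general}(a), we can sample the Gaussian with covariance $R^2I$ restricted to this body. Accepting the result with probability $\exp((|x|^2-R^2)/(2R^2))$ then gives a uniform point, using $\Ot(nR/r)$ calls to a separation oracle. This is the square root of the number of steps in the bound for hit-and-run quoted earlier.

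\begin{figure}[t]
\begin{center}
\begin{tabular}{lcc}\hline
\emph{Distribution} & \emph{Cost} & \emph{Optimal up to logarithms?}\\\hline
Gaussian times $e^{-U}$, $U$ convex, $G$-Lipschitz & $\Ot(G+\sqrt n)$ & If $\sqrt n\le G\le n$\\
Gaussian on a convex set containing the unit ball & $\Ot(n)$ & Yes\\
Centred, near-isotropic, log-concave & $\Ot(n^{7/6})$ & Not shown\\\hline
\end{tabular}
\end{center}
\caption{Expected numbers of evaluations or oracle calls, with no warm start.}\label{fig-table}
\end{figure}

Some questions remain. I have not shown that the exponent $7/6$ can be reduced to one. It results from balancing the cost of sampling given a crumb against the cost of correcting for its forgery, so a better forgery would lower it. The term $\sqrt n$ in Theorem~\ref{thm-gauss} comes from treating the Gaussian factor as part of the boundary, and might be removed by following curved paths, though the convexity used to locate reflections would then be lost. Finally, all the results assume that a suitable scale is known, through a Lipschitz constant, an inner ball, or an approximate mean and covariance. Whether a sampler can discover the dependencies between variables for itself at a comparable cost, as Neal hoped that crumbs would allow, is not settled by this paper.

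\section*{References}
\begin{description}\itemsep 1pt
\item Ambrosio, L., Gigli, N., and Savar\'e, G.\ (2008) \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, second edition, Basel: Birkh\"auser.
\item Bobkov, S.\ and Madiman, M.\ (2011) ``The entropy per coordinate of a random vector is highly constrained under convexity conditions'', \emph{IEEE Transactions on Information Theory}, vol.~57, pp.~4940-4954.
\item Cattiaux, P.\ and Guillin, A.\ (2006) ``On quadratic transportation cost inequalities'', \emph{Journal de Math\'ematiques Pures et Appliqu\'ees}, vol.~86, pp.~342-361.
\item Courtade, T.~A., Fathi, M., and Pananjady, A.\ (2019) ``Existence of Stein kernels under a spectral gap, and discrepancy bounds'', \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, vol.~55, pp.~777-790.
\item Eberle, A.\ and L\"orler, F.\ (2024) ``Space-time divergence lemmas and optimal non-reversible lifts of diffusions on Riemannian manifolds with boundary'', arXiv:2412.16710.
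\item Gopi, S., Lee, Y.~T., and Liu, D.\ (2022) ``Private convex optimization via exponential mechanism'', \emph{Conference on Learning Theory}.
\item Gryazina, E.\ and Polyak, B.\ (2014) ``Random sampling: billiard walk algorithm'', \emph{European Journal of Operational Research}, vol.~238, pp.~497-504.
\item Klartag, B.\ (2023) ``Logarithmic bounds for isoperimetry and slices of convex sets'', \emph{Ars Inveniendi Analytica}, paper~4.
\item Kook, Y.\ and Vempala, S.~S.\ (2026) ``Thin-shell stability of Gaussian cooling: logconcave sampling with sesteric complexity from a cold start'', arXiv:2609.15884.
\item Lee, Y.~T., Shen, R., and Tian, K.\ (2021) ``Structured logconcave sampling with a restricted Gaussian oracle'', \emph{Conference on Learning Theory}.
\item Liu, Y.~P., Peng, R., Stepin, A., and Tang, C.\ (2026) ``Near-optimal oracle bounds for isotropic rounding'', arXiv:2610.06706.
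\item Lov\'asz, L.\ and Vempala, S.\ (2006) ``Hit-and-run from a corner'', \emph{SIAM Journal on Computing}, vol.~35, pp.~985-1005.
\item Lov\'asz, L.\ and Vempala, S.\ (2007) ``The geometry of logconcave functions and sampling algorithms'', \emph{Random Structures and Algorithms}, vol.~30, pp.~307-358.
\item Lu, J.\ (2026) ``A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics'', preprint.
\item Michel, M., Durmus, A., and S\'en\'ecal, S.\ (2020) ``Forward event-chain Monte Carlo: fast sampling by randomness control in irreversible Markov chains'', \emph{Journal of Computational and Graphical Statistics}, vol.~29, pp.~689-702.
\item Mitra, S., Srinivasan, V., Wang, X., and Wibisono, A.\ (2026) ``Accelerated mixing time of randomized Hamiltonian Monte Carlo'', preprint.
\item Neal, R.~M.\ (2000) ``Slice sampling'', Technical Report No.~2005, Department of Statistics, University of Toronto, arXiv:physics/0009028.
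\item Otto, F.\ and Villani, C.\ (2000) ``Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality'', \emph{Journal of Functional Analysis}, vol.~173, pp.~361-400.
\item Villani, C.\ (2003) \emph{Topics in Optimal Transportation}, Providence: American Mathematical Society.
\end{description}
\end{document}
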